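# On the Complexity of Hierarchical KL Robust Satisficing: Roughness, Not Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Kullback–Leibler robust satisficing assigns a separate fragility $\lambda_k$ to distribution shift at each of $L$ levels of the data. Its constraint is an $L$-fold nested entropic risk, for which standard unbiased estimators have cost exponential in $L$. We determine the exponent of the query complexity for every family of fragility profiles, assuming a bounded loss and fragilities bounded below. If the sequence $1/\lambda_k$ makes about $\alpha^{-p}$ oscillations of size $\alpha$, the exponent in $1/\epsilon$ is exactly $\max\{2,p\}$, whatever the depth. For $p<2$, which includes all monotone profiles, the risk and its gradient have exactly unbiased estimators whose variance and expected number of queries do not depend on $L$. For $p>2$, no such estimator exists. Hierarchical robustness can therefore be had at the rate of empirical risk minimization up to the roughness of a Brownian path, and no further.

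## 1 Introduction

Robust satisficing [2] fixes a target loss and minimizes the rate at which distribution shift can push the loss above it. Yan, Zhou and Guo [1] developed its Kullback–Leibler version (KL-RS) for general machine learning losses. Their main computational observation is that the KL-RS constraint can be written as a single expectation. Ordinary stochastic gradients are then unbiased, and feasibility can be checked at the rate of empirical risk minimization.

They also introduced a two-level model, with one fragility for shift between groups and another for shift within groups. There they resort to biased gradients, and they leave hierarchical structure as a direction for further work. Data such as taxonomies, trajectories and token sequences have many levels, and each change of fragility adds a nonlinear nesting.

We ask which hierarchical models retain the computational advantage of the flat one. The answer depends on one feature of the sequence of fragilities, its roughness.

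### 1.1 Contribution

(*i*). For every family of profiles, we show that the exponent of the query complexity is $\max\{2,p\}$, where $p$ is the roughness of the family (Theorem 3.3).

(*ii*). For $p<2$, we construct exactly unbiased estimators of the hierarchical risk and its gradient. Their variance and expected number of queries are independent of the depth, the dimension and the support size (Theorem 3.4). For $p\ge2$, an extrapolation of these estimators attains the optimal exponent (Theorem 3.5).

(*iii*). We prove a lower bound for each individual profile (Theorem 3.6). It holds against adaptive algorithms that know the reference distribution and may evaluate the loss anywhere.

### 1.2 Related Work

Statistical guarantees for robust satisficing are studied in [1, 3]. The two-level problem is a conditional stochastic optimization problem, for which multilevel methods remove the bias [4]. For any fixed depth, Syed and Wang [5] estimate smooth nested expectations without bias at cost $O(\epsilon^{-2})$, with a constant exponential in the depth. Şen, Hu and Kuhn [6] study the corresponding optimization problem, with nested entropic risk under time-varying risk aversion as an example. Related methods treat entropy-regularized planning [7, 8].

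Polynomial dependence on depth is known for optimal stopping at fixed accuracy [9]. It is also known for multilevel Picard schemes under Lipschitz assumptions [10], which in our setting correspond to controlling the total variation of the profile. For increasing $1/\lambda_k$, our recursion is the Parisi recursion and can be represented by Ruelle cascades [11]. The condition $p<2$ appears in the existence theory of backward equations with Young drift [12]. We know of no earlier result identifying it as a complexity threshold, or giving the exponent beyond it.

We borrow several tools: randomized debiasing [13], adaptive inner sample sizes [14], branching representations [15], small-data estimates for quadratic backward equations [16], and interpolation in a zero-free region [17]. The lower bound uses electrical networks [18] and self-normalized martingales [19].

## 2 Preliminaries

**Notation.** A data point is $z=(z_1,\dots,z_L)$, with reference distribution $\mathbb P$, which may be empirical or continuous. A *node* $h$ is a prefix of a data point, and $h_k$ denotes the prefix of length $k$. Complete data points are *leaves*. We write $\mathbb E_h$ for expectation under $\mathbb P(\cdot\mid h)$. The loss satisfies $l(\theta,z)\in[0,1]$.

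**Profiles.** Put $m_k=1/\lambda_k$ and call $m=(m_1,\dots,m_L)$ the *profile*. We assume $m_k\in[0,\beta]$ for a fixed $\beta\ge1$. The value $m_k=0$ forbids shift at level $k$. The positive constants $c,C$ depend only on $\beta$ and may change between occurrences.

**Entropic risk.** Let $T_mf=m^{-1}\log\mathbb Ee^{mf}$, with $T_0f=\mathbb Ef$. By the Gibbs variational principle, $T_mf$ is the maximum of $\mathbb E_{\mathbb Q}f-m^{-1}D_{KL}(\mathbb Q\Vert\mathbb P)$. It is attained at $d\mathbb Q\propto e^{mf}d\mathbb P$.

**Queries.** A query specifies the root or a previously generated node $h$. It returns a fresh $z\sim\mathbb P(\cdot\mid h)$, the loss $l(\theta,z)$, and a vector $g(z)\in\mathbb R^d$. In applications $g(z)$ is a subgradient of the loss. We normalize $\|g\|\le1$. Algorithms know the profile.

## 3 Hierarchical KL-RS Model

### 3.1 Problem Formulation

The $L$-level form of the model in [1] minimizes a weighted sum of the fragilities subject to

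$$
\mathbb E_{\mathbb Q}\,l(\theta,z)\le\tau+\sum_{k=1}^L\lambda_k\,\mathbb E_{\mathbb Q}D_{KL}\big(\mathbb Q_{z_k|h_{k-1}}\Vert\mathbb P_{z_k|h_{k-1}}\big)\qquad\forall\,\mathbb Q\ll\mathbb P. \tag{1}
$$

Define $V=l(\theta,\cdot)$ at leaves, and $V(h_{k-1})=T_{m_k}V(h_k)$, with the expectation conditional on $h_{k-1}$. Let $R=R(\theta)$ be the value at the root. Let $\mathbb Q^*$ be the distribution whose $k$th conditional has density $e^{m_k(V(h_k)-V(h_{k-1}))}$ relative to that of $\mathbb P$.

**Proposition 3.1.** *Constraint (1) is equivalent to $R(\theta)\le\tau$, and $\mathbb Q^*$ is a worst-case distribution. Moreover, $D_{KL}(\mathbb Q^*\Vert\mathbb P)\le\beta$. If $l$ is convex in $\theta$ with subgradient $g$, then $R$ is convex with subgradient $R'=\mathbb E_{\mathbb Q^*}g$.*

The computational core of the model is thus to estimate $R$ and $R'$.

**Definition 3.2.** Let $N_m(\alpha)$ be the largest $n$ for which there are levels $k_1<k_1'<\dots<k_n<k_n'$ with $|m_{k_i}-m_{k_i'}|>\alpha$ for all $i$. For a nonempty family $\mathcal F$ of profiles, of arbitrary lengths, the *roughness* is

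$$
p(\mathcal F)=\limsup_{\alpha\to0}\frac{\log\big(1+\sup_{m\in\mathcal F}N_m(\alpha)\big)}{\log(1/\alpha)}\in[0,\infty].
$$

### 3.2 Complexity Guarantees

Let $\mathrm{Comp}_{\mathcal F}(\epsilon)$ be the least worst-case expected number of queries needed to estimate $R$ within $\epsilon$ with probability $2/3$. The worst case is over $m\in\mathcal F$, all $\mathbb P$ and all losses.

**Theorem 3.3.** *For every family $\mathcal F$ of profiles with entries in $[0,\beta]$,*

$$
\limsup_{\epsilon\to0}\frac{\log\mathrm{Comp}_{\mathcal F}(\epsilon)}{\log(1/\epsilon)}=\max\{2,p(\mathcal F)\}.
$$

This follows from three quantitative results. The upper bounds assume, for some $A\ge1$ and $p\ge1$, that

$$
N_m(\alpha)\le A\alpha^{-p}\qquad\text{for all }\alpha\in(0,1]. \tag{2}
$$

**Theorem 3.4 (Unbiasedness).** *If (2) holds with $p<2$, then $(R,R')$ has an exactly unbiased estimator whose second moment and expected number of queries are at most $C_{\beta,A,p}$.*

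**Theorem 3.5 (Rough profiles).** *Suppose (2) holds with $p\ge2$, and let $\eta>0$ and $\epsilon\in(0,1)$. Then $(R,R')$ has an estimator with bias at most $\epsilon$ and second moment at most $C_{\beta,A,p,\eta}\,\epsilon^{2-p-\eta}$. It uses at most $C_{\beta,A,p,\eta}$ queries in expectation.*

**Theorem 3.6 (Lower bound).** *Fix any profile $m$. If $N=N_m(\alpha)\ge C$, estimating $R$ within $c\alpha$ with probability $2/3$ requires $cN/\log^3N$ expected loss evaluations in the worst case. For $\epsilon\le c$, accuracy $\epsilon$ also requires $c\epsilon^{-2}$ evaluations. Both bounds hold when $\mathbb P$ is known and finitely supported, and any leaf may be evaluated.*

In particular, Theorem 3.4 cannot extend to any family with $p(\mathcal F)>2$.

**Corollary 3.7 (Feasibility detection).** *Assume (2). Let $\Theta$ be compact and convex with diameter $D$, and let $l$ be convex in $\theta$ with subgradients of norm at most $G$. Put $\nu=2$ if $p<2$, and take any $\nu>p$ otherwise. For $\epsilon\in(0,1)$, an algorithm using*

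$$
C_{\beta,A,p,\nu}\big((1+GD)/\epsilon\big)^{\nu}
$$

*expected queries does the following with probability $2/3$. It either returns a $\theta$ satisfying (1) with target $\tau+3\epsilon$, or correctly reports that target $\tau$ is infeasible.*

Multiplying all fragilities by a factor of at least one preserves (2). The corollary can therefore be used inside the bisection of [1] to minimize the overall scale of the fragilities. All proofs are in Appendix A.

## 4 Numerical Approaches

### 4.1 Estimation Primitives

We carry values and gradients together. Let $\mathbb A=\mathbb R\times\mathbb R^d$, with product and norm

$$
(a,a')(b,b')=(ab,\,ab'+ba'),\qquad |(a,a')|=|a|+\|a'\|.
$$

This is a commutative algebra, and $|xy|\le|x||y|$. The norm is within a factor $\sqrt2$ of the Euclidean norm, so averaging reduces variance at the usual rate.

Set $V'(h)=(2\beta)^{-1}\mathbb E_{\mathbb Q^*}[g\mid h]$ and $W=(V,V')$, and write $W_k=W(h_k)$. Let $\psi_m(x)=(e^{mx}-1)/m$, with $\psi_0(x)=x$. The definitions of $V$ and $V'$ give the first identity below, and the second is elementary:

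$$
\mathbb E_{h_{k-1}}\psi_{m_k}(W_k-W_{k-1})=0,\qquad
\psi_m(x+y)=\psi_m(x)+e^{mx}\psi_m(y). \tag{3}
$$

In the next two lemmas, each *call* returns an independent unbiased estimate of $x\in\mathbb A$ with second moment at most $C$.

**Lemma 4.1 (Power series).** *Let $F(x)=\sum_{r\ge0}a_rx^r$ with $|a_r|\le M\varrho^{-r}$, where $c\le\varrho\le C$ and $|x|\le(1-c)\varrho$. Then $F(x)$ has an unbiased estimator with second moment at most $CM^2$, using at most $C$ calls in expectation.*

**Lemma 4.2 (Squares).** *Let $|x|\le C$ and $N\ge2$. Then $x^2$ has an unbiased estimator with second moment at most $C(|x|^2+1/N)$, using at most $C\log^2N$ calls in expectation.*

Lemma 4.2 is what allows us to reach $p=2$. It estimates a sum of $N$ squared increments with bounded variance using about $N$ calls. A direct product estimator would need $N^{3/2}$.

### 4.2 The Algorithm for $p<2$

**Partitions.** Take scales $1\ge\alpha_0>\alpha_1>\cdots$ with $\alpha_i\ge2\alpha_{i+1}$. Scan the levels, starting a new interval whenever the range of $m$ on the current interval would exceed $\alpha_i$. Every second cut yields a new disjoint oscillation, so there are at most $2N_m(\alpha_i)+1$ intervals.

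Common refinements give nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of the levels with

$$
|\mathcal P_i|\le N_i:=\lceil6A\alpha_i^{-p}\rceil,\qquad
\max_Bm-\min_Bm\le\alpha_i\quad(B\in\mathcal P_i). \tag{4}
$$

Put $m_B=\min_Bm$. For $B\in\mathcal P_i$ with $i\ge1$, let $B^-\in\mathcal P_{i-1}$ be its parent. In this subsection $\alpha_i=2^{-i}\alpha_0$.

**A multiscale identity.** Fix a node $h$ of depth $a<L$. Let $b$ be the last level of the $\mathcal P_0$-interval containing $a+1$. Intersect all intervals with $B_0=(a,b]$, keep their values $m_B$, and discard empty intervals. Write $\bar m=m_{B_0}$ and $B=(a_B,b_B]$.

Along a path from $h$, define $\Delta_B=W_{b_B}-W_{a_B}$ and

$$
\omega_{B_0}=\bar m(W_a-1),\qquad
\omega_B=\omega_{B^-}+m_{B^-}(W_{a_B}-W_{a_{B^-}}).
$$

Define the entire function $\chi_B$ by $y^2\chi_B(y)=\psi_{m_{B^-}}(y)-\psi_{m_B}(y)$, and put

$$
S_i=\sum_{B\in\mathcal P_i}e^{\omega_B}\,\Delta_B^2\,\chi_B(\Delta_B).
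$$

**Lemma 4.3.** *The quantity $x(h)=-\psi_{\bar m}(W(h)-1)$ satisfies*

$$
x(h)=\mathbb E_h\Big[-\psi_{\bar m}(W_b-1)+\sum_{i\ge1}S_i\Big],\qquad
W(h)=1-\sum_{r\ge1}\frac{\bar m^{r-1}x(h)^r}{r}. \tag{5}
$$

*Only finitely many $S_i$ are nonzero.*

Each $S_i$ has size about $\alpha_i$ and costs about $N_i$ calls to estimate. If it is computed with probability $q_i$, it contributes $\alpha_i^2/q_i$ to the variance and $q_iN_i$ to the cost. Both series can converge when $p<2$. We take $q_i=\alpha_i^{(p+2)/2}$.

> **Algorithm 1: $\mathrm{Est}(h)$, an estimator of $W(h)$**
>
> 1. If $h$ is a leaf, query it and return $W(h)$.
> 2. Generate one estimate of $x(h)$ as follows, using fresh calls to $\mathrm{Est}$ for all values of $W$.
>    - Draw a path from $h$, and estimate $-\psi_{\bar m}(W_b-1)$ by Lemma 4.1.
>    - Select $i\ge1$ with probability $q_i$, or select nothing with the remaining probability.
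>    - If $i$ is selected, add $\hat S_i/q_i$. To form $\hat S_i$, estimate the three factors of each summand independently. Use Lemma 4.2 with $N=N_i$ for $\Delta_B^2$, and Lemma 4.1 for the other two.
> 3. Apply Lemma 4.1 to the second series in (5), using Step 2 for its calls.
> 4. Return the average of a sufficiently large constant number of copies of Step 3.

The algorithm may call itself at the same node. We choose $\alpha_0$ small enough that these calls form a subcritical branching process.

### 4.3 The Algorithm for $p\ge2$

Rough profiles are reached by extrapolating from smoother ones. Fix $p'\in[1,2)$ and a large $K\ge8$. Use (4) with $\alpha_i=\eta_0K^{-i-1}$, where $\eta_0$ is the constant of Lemma A.2. Let $m^{(i)}$ equal $m_B$ on each $B\in\mathcal P_i$, and define

$$
m(\zeta)=m^{(0)}+\sum_{i\ge1}\zeta^i\big(m^{(i)}-m^{(i-1)}\big),\qquad \zeta_0=K^{1-p/p'}. \tag{6}
$$

Then $m(1)=m$, while small $\zeta$ damps the fine oscillations.

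> **Algorithm 2: extrapolation of degree $n$**
>
> 1. Let $\ell_0,\dots,\ell_n$ be the Lagrange weights at $\zeta=1$ for the nodes $j\zeta_0/n$, $0\le j\le n$. Put $\Lambda_n=\sum_j|\ell_j|$.
> 2. Draw $j$ with probability $|\ell_j|/\Lambda_n$.
> 3. Run Algorithm 1 on the profile $m(j\zeta_0/n)$, and multiply its output by $\Lambda_n\operatorname{sign}\ell_j$.

## 5 Examples

**Monotone profiles.** If fragility increases or decreases with the level, then $N_m(\alpha)\le\beta/\alpha$. Feasibility detection takes $O(\epsilon^{-2})$ queries at every depth. The same holds for any family with bounded total variation.

**Sampled curves.** Let $m_k=f(k/L)$, with $L$ arbitrary and $f$ ranging over a ball of $H$-Hölder functions, $0<H\le1$. The roughness is $1/H$: the Hölder condition gives the upper bound, and zigzags attain it. The complexity exponent is $2$ for $H\ge1/2$ and $1/H$ below that.

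**Alternating profiles.** The profile $(\beta,0,\beta,0,\dots)$ describes KL-regularized control with random transitions. This family has infinite roughness. Theorem 3.6 gives $\Omega(L/\log^3L)$ evaluations already at a fixed accuracy.

## 6 Conclusion

The unbiasedness of flat KL-RS survives arbitrary depth when the fragility profile has roughness below two. Above two, the roughness itself is the complexity exponent. For modeling, this means that regularizing the variation of the fragilities controls the query cost, however many levels are used.

## Appendix A: Technical Results and Proofs

### A.1 Proof of Proposition 3.1

Apply the Gibbs principle from the last level to the first. It shows that $R$ is the maximum over $\mathbb Q$ of the expected loss minus the penalty in (1), attained at $\mathbb Q^*$. Since $R\ge0$ and $l\le1$, the penalty at $\mathbb Q^*$ is at most one. The chain rule then gives $D_{KL}(\mathbb Q^*\Vert\mathbb P)\le\beta$.

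If $l$ is convex, $R$ is a maximum of convex functions. Using the same $\mathbb Q^*$ at another parameter $\tilde\theta$ gives $R(\tilde\theta)\ge R(\theta)+\langle R',\tilde\theta-\theta\rangle$. ∎

### A.2 Proofs of Lemmas 4.1–4.3

*Proof of Lemma 4.1.* By averaging a constant number of calls, obtain independent unbiased estimates $X_j$ with $\mathbb E|X_j|^2\le(\xi\varrho)^2$, where $\xi=1-c/2$. Draw $r\ge0$ with probability $(1-\xi)\xi^r$, and return

$$
\frac{a_rX_1\cdots X_r}{(1-\xi)\xi^r}.
$$

The mean is $F(x)$ by absolute convergence. The second moment is at most $M^2/(1-\xi)^2$, and $\mathbb Er\le C$. ∎

*Proof of Lemma 4.2.* Let $I=\lceil\log_2N\rceil$. At stage $i=0,\dots,I$, take $O(\log N)$ averages of $C2^i$ calls each, and let $d_i$ be the median of their norms. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-N^{-2}$,

$$
\big|d_i-|x|\big|\le2^{-i/2}\qquad\text{for every }i.
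$$

Let $J$ be the first $i$ with $d_i\ge2\cdot2^{-i/2}$, or $J=I$ if there is none.

Draw an independent integer $H\ge0$ with $\Pr(H\ge i)=2^{-i}$. If $H<J$, return zero. Otherwise return $2^J\bar X\bar X'$, where $\bar X$ and $\bar X'$ are averages of $2^J$ fresh calls each. Stages after $H$ need not be run, so the expected number of calls is $O(\log^2N)$.

Conditionally on the tests, the mean is $x^2$ and the second moment is at most $C2^J(|x|^2+2^{-J})^2$. When all tests are accurate, $|x|^2\le C2^{-J}$ and $2^{-J}\le\max\{|x|^2,1/N\}$. The second moment is then at most $C(|x|^2+1/N)$. The remaining event contributes at most $CN\cdot N^{-2}$. ∎

*Proof of Lemma 4.3.* Let $Z_i=\sum_{B\in\mathcal P_i}e^{\omega_B}\psi_{m_B}(\Delta_B)$. Splitting each parent interval by the second identity in (3) gives

$$
Z_{i-1}=\sum_{B\in\mathcal P_i}e^{\omega_B}\psi_{m_{B^-}}(\Delta_B)=Z_i+S_i .
$$

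For large $i$, the profile equals $m_B$ throughout each $B\in\mathcal P_i$. Splitting $B$ into single levels and using (3) shows that $\psi_{m_B}(\Delta_B)$ has conditional mean zero given $h_{a_B}$. Since $\omega_B$ is determined by $h_{a_B}$, we get $\mathbb E_hZ_i=0$, and all later $S_j$ vanish. Hence $\mathbb E_hZ_0=\sum_i\mathbb E_hS_i$. By (3), $Z_0=\psi_{\bar m}(W_b-1)+x(h)$, which proves the first formula.

For the second, $1-\bar mx(h)=e^{\bar m(W(h)-1)}$. Since $\|V'\|\le1/(2\beta)$,

$$
|\bar mx(h)|=1-e^{\bar m(V-1)}\big(1-\bar m\|V'\|\big)\le1-\tfrac12e^{-\beta},\qquad |x(h)|\le2. \tag{7}
$$

The logarithmic series therefore converges and gives (5). The case $\bar m=0$ is immediate. ∎

### A.3 Proof of Theorem 3.4

**Lemma A.1.** *Let $h$ have depth $k_0$, and fix levels $k_0<k_1<\cdots$. Then $\mathcal S=\sum_j|W_{k_j}-W_{k_{j-1}}|^2$ satisfies $\mathbb E_h\mathcal S^2\le C$.*

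*Proof.* For an adapted Euclidean process $X$ with $\|X\|\le1$, let

$$
\mathrm{Dr}(X)=\mathbb E_h\sum_{k>k_0}\big\|\mathbb E_{h_{k-1}}(X_k-X_{k-1})\big\|.
$$

The identity $\|y-x\|^2=\|y\|^2-\|x\|^2-2\langle x,y-x\rangle$ gives

$$
\mathbb E_h\sum_j\|X_{k_j}-X_{k_{j-1}}\|^2\le1+2\,\mathrm{Dr}(X). \tag{8}
$$

By Jensen's inequality, $V$ is a $\mathbb P$-supermartingale in $[0,1]$. Thus $\mathrm{Dr}(V)\le1$.

For $V'$, write $\Delta$ for a one-level increment. Equation (3) gives $\mathbb E_{h_{k-1}}[e^{m_k\Delta V}\Delta V']=0$, and so

$$
\|\mathbb E_{h_{k-1}}\Delta V'\|\le C\,\mathbb E_{h_{k-1}}\big[|\Delta V|\,\|\Delta V'\|\big].
$$

Cauchy–Schwarz and (8) yield $\mathrm{Dr}(V')\le C(1+2\,\mathrm{Dr}(V'))^{1/2}$. Hence $\mathrm{Dr}(V')\le C$.

We conclude that $\mathbb E_h\mathcal S\le C$ from every starting node. Write $\mathcal S=\sum_js_j$, where $s_j\le C$. Then $\mathcal S^2\le2\sum_js_j\sum_{i\ge j}s_i$. Conditioning the inner sum on $h_{k_j}$ finishes the proof. ∎

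Call an estimator of $W(h)$ *standard* if it is unbiased with mean squared error at most one. We first assume that all recursive calls in Algorithm 1 are standard.

**The corrections.** Let $B_0\supset B_1\supset\dots\supset B_i=B$ be the ancestors of $B$. Summation by parts gives

$$
\omega_B=-\bar m+\sum_{j=1}^{i-1}(m_{B_{j-1}}-m_{B_j})W_{a_{B_j}}+m_{B_{i-1}}W_{a_B}.
$$

The values $m_{B_j}$ are nondecreasing, so the coefficients of the $W$ terms have total absolute value at most $2\beta$. Sampling one term in proportion to its absolute coefficient gives an unbiased estimate of $\omega_B$, with one call and second moment at most $C$. Lemma 4.1 therefore applies to $e^{\omega_B}$.

The coefficient of $y^r$ in $\chi_B$ has absolute value at most $\alpha_{i-1}\beta^r/r!$. Thus Lemma 4.1 applies to $\chi_B(\Delta_B)$ with $M=C\alpha_i$.

Conditionally on the path, the summands of $\hat S_i$ are independent and unbiased. The summand for $B$ has mean of norm at most $C\alpha_i|\Delta_B|^2$. Its second moment is at most $C\alpha_i^2(|\Delta_B|^2+1/N_i)$. With $\mathcal S=\sum_B|\Delta_B|^2$, Lemma A.1 gives

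$$
\mathbb E|\hat S_i|^2\le C\alpha_i^2\,\mathbb E_h(1+\mathcal S+\mathcal S^2)\le C\alpha_i^2 .
$$

Computing $\hat S_i$ takes at most $CN_i\log^2N_i$ calls in expectation.

**One recursive step.** As $\alpha_0\to0$, each of the sums

$$
\sum_iq_i,\qquad\sum_i\alpha_i^2/q_i,\qquad\sum_iq_iN_i\log^2N_i \tag{9}
$$

tends to zero, because $p<(p+2)/2<2$. Once the first two are at most one, Step 2 is unbiased for $x(h)$. Its second moment is then at most a constant $C$ that does not depend on $\alpha_0$.

By (7), Lemma 4.1 applies in Step 3 with $\varrho=1/\max\{\bar m,1/4\}$. Step 4 makes the output standard. Altogether, Step 2 is executed at most $C$ times in expectation.

Call a recursive call *inner* if its node has depth less than $b$. Inner calls arise only from the corrections. Choose $\alpha_0=\alpha_0(\beta,A,p)$ so that the last sum in (9) makes their expected number at most $1/2$. The expected numbers of direct queries and of calls at depth $b$ are at most $C$.

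**Termination and exactness.** We induct backward over the intervals of $\mathcal P_0$. Suppose that calls at depth $b$ are standard and have expected cost at most $\mathcal K$. This holds for $b=L$ with $\mathcal K=1$.

Let $\mathrm{Est}^{(r)}$ be the hypothetical procedure in which inner calls at recursion depth $r$ return the exact value of $W$. By induction on $r$, it is standard. Its expected cost is at most $2C(1+\mathcal K)$, and it reaches recursion depth $r$ with probability at most $2^{-r}$.

Run $\mathrm{Est}$ and $\mathrm{Est}^{(r)}$ with the same randomness. They agree unless recursion depth $r$ is reached. Hence $\mathrm{Est}$ terminates almost surely, and its output equals that of $\mathrm{Est}^{(r)}$ for all large $r$. The uniform second-moment bound gives uniform integrability, so $\mathrm{Est}$ is unbiased. Fatou's lemma gives the bounds on its mean squared error and cost.

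The expected cost at the root is therefore at most $C^{N_0}$, and $N_0$ depends only on $\beta,A,p$. Multiplying the second coordinate by $2\beta$ gives the estimator of $(R,R')$. ∎

### A.4 Proof of Theorem 3.5

**Lemma A.2.** *There is $\eta_0=\eta_0(\beta)\in(0,1)$ with the following property. For every profile $m$ and loss $l$, the risk extends holomorphically to complex profiles $m+\mu$ and complex losses $l+e$ with $\|\mu\|_\infty,\|e\|_\infty\le\eta_0$. The extension has modulus at most $2$.*

*Proof.* Suppose that $|s|\le\beta+1$, $|f|\le2$ and $|\operatorname{Im}(sf)|\le1$. Then $\operatorname{Re}\mathbb Ee^{sf}\ge c$, so $w_s=e^{sf}/\mathbb Ee^{sf}$ is bounded by $C$. The formula

$$
T_sf=\int_0^1\mathbb E[w_{ts}f]\,dt
$$

defines the holomorphic extension. Its derivative in $f$ in direction $e$ is $\mathbb E[w_se]$, and

$$
\partial_sT_sf=\int_0^1t\operatorname{Cov}_{ts}(f,f)\,dt. \tag{10}
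$$

Here $\operatorname{Cov}_s$ is the bilinear covariance under $w_s\,d\mathbb P$. Writing it with two independent copies shows that $|\operatorname{Cov}_s(f_1,f_2)|\le C(\operatorname{Var}f_1\operatorname{Var}f_2)^{1/2}$.

Below, variances are taken under the one-level kernel of $\mathbb Q^*$ for the unperturbed problem. They are within constant factors of those under $\mathbb P$.

Write the perturbed value as $V+e$. Suppose $|e|\le\delta\le1/(3\beta)$ at all descendants of a node $h$, and $\eta_0\le\delta^2/2$. The conditions above then hold along the segment $(m_k+t\mu_k,V+te)$, $0\le t\le1$.

The derivative of $T$ along this segment is $\mu_k\partial_sT+\mathbb E[we]$. The second term equals $\mathbb E_{\mathbb Q^*}e$ at $t=0$. Its own derivative is the covariance of $e$ with $\mu_k(V+te)+(m_k+t\mu_k)e$. Hence, for some $C_1=C_1(\beta)\ge\beta$,

$$
|e(h)-\mathbb E_{\mathbb Q^*}e|\le C_1(\eta_0\operatorname{Var}V+\operatorname{Var}e).
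$$

Take $\delta=1/(3C_1)$ and $\eta_0=\delta^2/2$. The right side is then at most $\delta$, so

$$
|e(h)|^2\le|\mathbb E_{\mathbb Q^*}e|^2+3\delta C_1(\eta_0\operatorname{Var}V+\operatorname{Var}e)
=\mathbb E_{\mathbb Q^*}|e|^2+\eta_0\operatorname{Var}V.
$$

Under $\mathbb Q^*$, the process $V$ is a submartingale in $[0,1]$. The expected sum of its conditional variances is therefore at most one. Iterating down to the leaves gives $|e(h)|^2\le\eta_0^2+\eta_0\le\delta^2$. Backward induction completes the proof. ∎

**The damped profiles.** In (6), we have $0\le m^{(i)}-m^{(i-1)}\le\eta_0K^{-i}$. For $\zeta\in[0,\zeta_0]$, the profile $m(\zeta)$ lies in $[0,\beta]^L$. Its range on each interval of $\mathcal P_i$ is at most

$$
\zeta_0^{i+1}\alpha_i\le K^{-(i+1)p/p'}.
$$

Given $\alpha\in(0,1]$, take the least $i\ge0$ for which the last quantity is at most $\alpha$. Every $\alpha$-oscillation must cross a cut of $\mathcal P_i$, and $K^{ip}\le\alpha^{-p'}$. Therefore

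$$
N_{m(\zeta)}(\alpha)\le|\mathcal P_i|\le6A(K/\eta_0)^p\alpha^{-p'}.
$$

Theorem 3.4 thus applies uniformly to all these profiles.

**Bias.** For complex $|\zeta|\le K/2$, we have $\|m(\zeta)-m^{(0)}\|_\infty\le\eta_0$. By Lemma A.2, $R$ is holomorphic in $\zeta$ and bounded by $2$ on this disc.

For a unit vector $v$, the quantity $\langle v,R'\rangle$ is the derivative of $R$ under the loss perturbation $\langle v,g\rangle$. By Cauchy's estimate, it is also holomorphic and bounded by $2/\eta_0$.

Let $F$ be either function, and let $P_n$ be its interpolant at the nodes $\zeta^{(j)}=j\zeta_0/n\in[0,1]$. Hermite's formula gives

$$
|F(1)-P_n(1)|=\left|\frac1{2\pi\mathrm i}\oint_{|t|=K/2}\frac{F(t)}{t-1}\prod_{j=0}^n\frac{1-\zeta^{(j)}}{t-\zeta^{(j)}}\,dt\right|\le C(4/K)^n .
$$

This is uniform in $v$. The bias of Algorithm 2 is therefore at most $\epsilon$ for $n=\lceil\log(C/\epsilon)/\log(K/4)\rceil$.

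**Second moment.** The weights satisfy

$$
\Lambda_n\le\sum_{j=0}^n\frac{(n/\zeta_0)^n}{j!\,(n-j)!}\le(2e/\zeta_0)^n .
$$

Up to a constant independent of $\epsilon$, the second moment is at most $\epsilon^{-\kappa}$, where

$$
\kappa=\frac{2\log(2e/\zeta_0)}{\log(K/4)}.
$$

As $K\to\infty$, $\kappa$ tends to $2(p/p'-1)$. Taking $p'$ close to $2$ and then $K$ large gives $\kappa\le p-2+\eta$. ∎

### A.5 Proof of Theorem 3.6

**The bound $c\epsilon^{-2}$.** Give only the last level more than one outcome. Assign its many equally likely leaves independent Bernoulli losses, with mean $1/2$ or $1/2+C\epsilon$. As the number of leaves grows, the risks converge to values at least $3\epsilon$ apart. Distinguishing the two means requires $c\epsilon^{-2}$ evaluations.

**The construction.** Take $N$ disjoint $\alpha$-oscillations. Discard the last, and keep those with the more common direction. This leaves $n\ge(N-1)/2$ pairs of levels, all before level $L$.

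Give these $2n$ levels and level $L$ each $M$ equally likely outcomes. Give every other level a single outcome. Contracting the latter leaves an $M$-ary tree of depth $2n+1$.

For $u\in[0,1]$, place independent centered Gaussian variables on its edges. Their variances are:

- $u/n$ on edges into odd depths below $2n$;
- $(1-u)/n$ on edges into even depths;
- $1$ on edges into leaves.

Let $Y_b$ be the sum along the path to leaf $b$. The loss at $b$ is $\Phi(Y_b)$, where $\Phi$ is the standard normal distribution function. We allow the algorithm to observe $Y_b$ itself.

For $u\in\{0,1\}$, exactly one level in each pair has nonzero variance. Label the two cases $+$ and $-$ so that the profile values at these levels satisfy $m_i^+>m_i^-+\alpha$. With $Z$ standard normal, define

$$
f_n^\pm(x)=T_{m_L}\Phi(x+Z),\qquad f_{i-1}^\pm(x)=T_{m_i^\pm}f_i^\pm(x+Z/\sqrt n).
$$

By the law of large numbers and backward induction, the risk converges in probability to $f_0^\pm(0)$ as $M\to\infty$.

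**Lemma A.3.** $f_0^+(0)-f_0^-(0)\ge c\alpha$.

*Proof.* By (10), $\partial_sT_sf\ge\frac12e^{-\beta}\operatorname{Var}f$ for $s\in[0,\beta]$ and $f\in[0,1]$. Together with the Gibbs principle, this gives

$$
f_{i-1}^+(x)-f_{i-1}^-(x)\ge c\alpha\operatorname{Var}f_i^+(x+Z/\sqrt n)+\mathbb E_{\mathbb Q^-}(f_i^+-f_i^-). \tag{11}
$$

Here $\mathbb Q^\pm$ denotes the worst-case law of the corresponding Gaussian walk.

From any starting point, these laws have divergence at most $\beta$ from the Gaussian law, by Proposition 3.1. Any partial sum $S$ of the increments has Gaussian variance at most $2$. The entropy inequality gives $\mathbb E_{\mathbb Q^\pm}S^2/8\le\beta+1$. Hence $|S|\le b_0:=4\sqrt{\beta+1}$ with probability at least $1/2$.

Differentiating the recursion gives $(f_i^+)'(x)=\mathbb E_{\mathbb Q^+}\Phi'(x+S)$, where $S$ is the sum of the remaining increments. Thus $(f_i^+)'\ge c$ on $[-b_0-1,b_0+1]$, and the variance in (11) is at least $c/n$ for $|x|\le b_0$.

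Under $\mathbb Q^-$, each position of the walk lies in $[-b_0,b_0]$ with probability at least $1/2$. Iterating (11) over the $n$ steps proves the lemma. ∎

**Lemma A.4.** *Let $n\ge2$. For any algorithm that adaptively reads $q\le n$ leaves, the transcript laws at $u=0$ and $u=1$ have total variation distance at most $C(q\log^3n/n)^{1/2}$, uniformly in $M$.*

*Proof.* Fix the algorithm's internal randomness and assume that it reads distinct leaves. Label them $1,\dots,q$ in order. Fix $u\in(0,1)$, and put $\kappa=\min\{u,1-u\}$.

*Step 1: Fisher information.* Given the past, $Y_t$ is normal with some mean $\mu_t$ and variance $\sigma_t^2\ge1$. The Fisher information of the transcript therefore satisfies

$$
I(u)\le\sum_{t\le q}\mathbb E\big[(\partial_u\mu_t)^2+(\partial_u\sigma_t^2)^2\big]. \tag{12}
$$

The total variation distance is at most $\frac12\int_0^1\sqrt{I(u)}\,du$.

The covariance of $Y_b$ and $Y_{b'}$ has derivative $J(b,b')/n$. Here $J(b,b')=1$ if the leaves are distinct and their last common ancestor has odd depth, and $J(b,b')=0$ otherwise.

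*Step 2: A network formula.* Regard the subtree spanned by the root and leaves $1,\dots,t$ as an electrical network, with resistances equal to variances. Its *terminals* are the root, which has value zero, and the leaves $b<t$.

Gaussian conditional means are harmonic extensions [18, Chapter 2]. Thus $\mu_t=\sum_{b<t}\Pr(O=b)Y_b$, where $O$ is the first terminal hit by the network random walk from leaf $t$. In particular, the regression weights are nonnegative and sum to at most one. It follows that $|\partial_u\sigma_t^2|\le4/n$.

Let $\Sigma\succeq I$ be the covariance matrix of the earlier leaves, and let $U=\Sigma^{-1}Y_{<t}$. Write $U(S)=\sum_{b\in S}U_b$. Differentiating the regression formula gives

$$
n\,\partial_u\mu_t=\mathbb E_O\sum_{b<t}\big(J(t,b)-J(O,b)\big)U_b,
$$

where $J(\text{root},\cdot)=0$.

Consider the tree path from $t$ to $O$, with highest vertex $v^*$. For each other internal vertex $v$ on it, let $S_v$ be the earlier leaves below $v$ but not below its child on the path. Grouping the leaves by where they leave the path gives

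$$
\sum_{b<t}\big(J(t,b)-J(O,b)\big)U_b
=\sum_{\substack{v\ne v^*\text{ internal}\\ \text{of odd depth}}}\pm U(S_v)+\mathbf 1\{v^*\text{ has odd depth}\}\big(U(S')-U(S'')\big). \tag{13}
$$

The sets $S'$ and $S''$ consist of the earlier leaves below the two children of $v^*$ on the path.

*Step 3: Bounding the sums $U(S)$.* Put $\rho(S)=\mathbf 1_S^\top\Sigma^{-1}\mathbf 1_S\le n$. We claim that every set in (13) satisfies

$$
U(S)^2\le\Xi\,\big(\rho(S)+1/n\big), \tag{14}
$$

for a single random variable $\Xi$ with $\mathbb E\Xi\le C\log n$.

Define $f_{k,i}(b)$ to be the indicator that $b\ge i$ and that leaves $b$ and $i$ have the same depth-$k$ ancestor. Each indicator $\mathbf 1_S$ above is zero, one of these functions, or a difference of two of them. There are $O(n^4)$ such functions $f$. For each, $f(b)$ is determined before $Y_b$ is read.

By the Cholesky factorization, $X=f^\top\Sigma^{-1}Y_{<t}$ is a sum of standard normal innovations with predictable coefficients. Its quadratic variation is $\rho=f^\top\Sigma^{-1}f\le n$. Integrating $\mathbb Ee^{sX-s^2\rho/2}=1$ over $s\sim N(0,n)$, as in [19], gives

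$$
\mathbb E\Big[(1+n\rho)^{-1/2}\exp\frac{X^2}{2(\rho+1/n)}\Big]=1.
$$

Let $\Xi$ be the maximum of $X^2/(\rho+1/n)$ over these functions. Then $\mathbb Ee^{\Xi/2}\le Cn^5$, which proves (14).

Next, $\rho(S_v)$ is at most the effective conductance from $v$ to $S_v$. To see this, condition on the Gaussian value at $v$. Conditioning decreases the covariance matrix and makes $Y_{S_v}$ independent of the other observations. If $\Sigma_v$ is its conditional covariance, then $\rho(S_v)\le\mathbf 1^\top\Sigma_v^{-1}\mathbf 1$. The series and parallel laws identify the right side with that conductance.

*Step 4: Summing along the path.* List the internal vertices of the path as $x_0,x_1,\dots,x_r$, starting from the parent of leaf $t$. Let $\Gamma_j$ be the total conductance to terminals of the branches at $x_j$, excluding the branch by which the path arrived. Let $\gamma_j$ be the conductance of the branch taken next.

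That branch is chosen with probability $\gamma_j/\Gamma_j$. Since there are at most $n$ terminals,

$$
\mathbb E_O\sum_j\Big(1-\frac{\gamma_j}{\Gamma_j}\Big)\le\mathbb E_O\sum_j\log\frac{\Gamma_j}{\gamma_j}=\operatorname{Entropy}(O)\le\log n. \tag{15}
$$

The path from $x_0$ to the root has resistance one, so $\Gamma_0\ge1$. Cutting the edges at the terminals gives $\Gamma_j\le n+n/\kappa\le2n/\kappa$. The edge from $x_{j-1}$ to $x_j$ has resistance at least $\kappa/n$. The series law therefore gives

$$
\log\frac{\Gamma_j}{\gamma_{j-1}}\ge\log\Big(1+\frac{\kappa\Gamma_j}{n}\Big)\ge\frac{\kappa\Gamma_j}{2n}.
$$

Summing over $j\ge1$, telescoping and using (15), we obtain

$$
\mathbb E_O\sum_{j\ge1}\Gamma_j\le\frac{4n}{\kappa}\log\frac{2n}{\kappa}. \tag{16}
$$

For each vertex $v=x_j$ in the sum in (13), we have $j\ge1$ and $\rho(S_v)\le\Gamma_j-\gamma_j$. Cauchy–Schwarz with (15) and (16) gives

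$$
\mathbb E_O\sum_{j\ge1}\sqrt{\Gamma_j-\gamma_j}\le2\sqrt{n/\kappa}\,\log(2n/\kappa).
$$

The terms $1/n$ in (14), and the sets $S'$ and $S''$, contribute a further $O(\sqrt{n\Xi})$ to (13). Hence

$$
|\partial_u\mu_t|\le C\sqrt{\Xi}\;\frac{\log(2n/\kappa)}{\sqrt{\kappa n}} .
$$

By (12), $I(u)\le Cq\log n\,\log^2(2n/\kappa)/(\kappa n)$. Integrating its square root over $u$ proves the lemma. ∎

To finish the proof of Theorem 3.6, take $M$ large. By Lemma A.3, estimating $R$ within a sufficiently small multiple of $\alpha$ identifies $u\in\{0,1\}$ with probability at least $0.66$.

If the expected number of evaluations is $T$, stop the algorithm after $\lceil20T\rceil$ of them. By Markov's inequality, it still succeeds with probability above $0.6$ in both cases. Either $\lceil20T\rceil>n$, or Lemma A.4 applies. In both cases $T\ge cn/\log^3n$. ∎

### A.6 Proofs of Theorem 3.3 and Corollary 3.7

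*Proof of Theorem 3.3.* For each finite $p>\max\{1,p(\mathcal F)\}$, condition (2) holds uniformly over $\mathcal F$ with some $A$. Average the estimator of Theorem 3.4 or 3.5 and apply Chebyshev's inequality. This bounds the exponent above by $\max\{2,p(\mathcal F)\}$.

Theorem 3.6 gives the reverse inequality, including when $p(\mathcal F)=\infty$. ∎

*Proof of Corollary 3.7.* Suppose a subgradient oracle has bias at most $G\delta$ and second moment at most $G^2M$. After $n$ steps, averaged projected stochastic subgradient descent has expected suboptimality at most $GD(\sqrt{M/n}+\delta)$.

Apply Theorem 3.4, or Theorem 3.5 with $\eta=\nu-p$, to the normalized subgradients. Take $\delta$ to be a small multiple of $\epsilon/(1+GD)$. By Markov's inequality, the stated budget gives an $\epsilon$-optimal $\hat\theta$ with probability $5/6$.

A further budget of the same order gives $\hat R$ with $|\hat R-R(\hat\theta)|\le\epsilon$ with probability $5/6$. If $\hat R\le\tau+2\epsilon$, return $\hat\theta$. Otherwise $\min_\theta R(\theta)>\tau$, and we report infeasibility. ∎

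## Appendix B: Limitations

The constants in the upper bounds are large: they are exponential in the number of coarse intervals, which depends on $\beta$, $A$ and $p$. We count queries for complete data points, and generating one may itself take time proportional to $L$. At $p=2$ we determine the exponent, but not when an exact $O(\epsilon^{-2})$ bound holds. Finally, Corollary 3.7 solves the feasibility problem for a given profile. We do not bound the cost of searching over all $L$ fragilities independently.
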